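# Adaptive Execution with Unknown Decay Rates: The Minimax Regret of Learning Price Impact

Claude

*Autonomous unpublished manuscript*

## Abstract

Park and Van Roy studied a trader who learns a price impact model with $M$ transient components while trading on return-predictive factors. Assuming the decay rates known, they proved an $O(\log^2T)$ expected regret bound whose constants degenerate as the rates approach one another. We determine the minimax regret of this problem. A single policy, told neither $M$ nor the rates, has expected regret at most $C\min\{M+1,\log^2T\}\log T$ for all $T\ge2$, where $C$ does not depend on $M$, the rates or the coefficients. For every $M\geq1$ there is a lower bound of the same order, even if the rates are disclosed. When $M$ is unrestricted, the minimax regret is asymptotic to $\log^3T/(72\pi^2\rho)$, where $\rho$ is the trader's risk aversion.

*Key words*: adaptive execution, price impact, minimax regret, rational approximation

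## 1 Introduction

A trader can measure her price impact only by trading, and she trades badly until she has measured it. Park and Van Roy (2012) formulated this as an average-cost control problem in which impact has a permanent component and $M$ exponentially decaying components. Their main result, Theorem 4, bounds the expected regret of their policy CTRACE by $O(\log^2T)$.

That theorem needs the decay rates to be known. Its authors note that this is unrealistic and suggest a dense grid of rates. However, their constants, and the range of admissible update thresholds, depend on the smallest eigenvalue of the regressor covariance, which vanishes as the grid is refined. The theorem also assumes Lipschitz and nondegeneracy properties of the optimal gain, and it comes with no lower bound. We remove these restrictions and find the best possible regret.

Our policy rests on one observation. The loss from trading on a wrong model is controlled by the $\ell_2$ error of the impact *kernel*, and optimal trading excites every frequency. The kernel can therefore be learned even when its coefficients cannot. Among all mixtures of exponentials, $n$ observations resolve about $\log^2n/(6\pi^2)$ directions. Almost all of them are slow, and each slow direction costs $1/(4\rho n)$ per period. Summing over $n\le T$ explains the constant in the abstract.

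It is useful to compare these results with later work on linear-quadratic control. When one system matrix is known, Cassel et al. (2020) and Jedra and Proutiere (2022) obtain regret $O(\log^2T)$ and $O(\log T)$ respectively, under suitable nondegeneracy. Under an identifiability condition, Liu (2026) obtains $\Theta(\log T)$ near a known nominal model, and Vignola et al. (2026) obtain $O(\log^2T)$ with singular input costs. These results suggest the order $\log T$ for fixed $M$ and known rates. They concern an observed state and a parameter of fixed dimension, whereas unknown rates hide the impact state and our bounds are uniform in its dimension. In trading, Neuman and Zhang (2023) learn a nonparametric kernel over repeated liquidations, with regret a power of the number of episodes. Lee (2026) finds logarithmic regret with explicit constants in a model where trades do not move prices.

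The contributions of this paper are as follows.

(a) We prove the finite-time bound $C\min\{M+1,\log^2T\}\log T$ for a policy that knows neither $M$ nor the rates. The bound $C\log^3T$ extends to all completely monotone decay, including power laws.

(b) We prove a lower bound that matches jointly in $M$ and $T$.

(c) We find the exact asymptotic minimax regret when $M$ is unrestricted.

Section 2 formulates the problem. Section 3 presents the policy and its regret bounds, Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in the Appendix.

## 2 Problem Formulation

### 2.1 Model Description

**Position and Price Dynamics.** In period $t\ge1$ the trader submits an order $u_t$, and her position becomes $x_t=x_{t-1}+u_t$. The price changes by
$$\Delta p_t=g^\top f_{t-1}+\int_{[0,1]}\big(d_t(r)-d_{t-1}(r)\big)\,\mu(dr)+\epsilon_t,\qquad d_t(r)=r\,d_{t-1}(r)+u_t .$$

**Price Impact.** The unknown $\mu$ belongs to the set $\mathcal M$ of nonnegative measures on $[0,1]$ of mass at most $B$. Let $\mathcal M_M$ consist of those with an atom $\lambda\geq0$ at $1$, atoms $\gamma_1,\dots,\gamma_M\ge0$ at rates $r_1,\dots,r_M\in[0,1)$, and no other mass. This is the model of Park and Van Roy.

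**Factors and Noise.** The factors follow $f_t=\Phi f_{t-1}+\Omega^{1/2}\xi_t$, with $\Phi$ stable and $\Omega\succ0$. The sequences $(\xi_t)$ and $(\epsilon_t)$ are independent of each other. They are martingale differences with conditional covariances $I$ and $\Sigma_\epsilon>0$, and are conditionally sub-Gaussian with parameter $C_0$. The filtration $\mathcal F_t$ is generated by them and by the trader's independent randomization.

**Policy and Objective.** A policy chooses $u_t$ from the factors and prices up to period $t-1$, with $\mathsf Ex_t^2<\infty$. With $a=\rho\Sigma_\epsilon>0$, its cost is
$$J_T=\sum_{t=1}^T\big(ax_t^2-\Delta p_t\,x_{t-1}\big).$$

**Assumption 1.** The constants $\rho,\Sigma_\epsilon,g,\Phi,\Omega,B,C_0$ are known, and $g^\top\Phi\ne0$. The initial values $x_0$, $f_0$, $d_0(r)$ are deterministic and bounded by $C_0$.

The condition $g^\top\Phi\neq0$ says that there is something to trade on. It follows from Assumption 2(b) of Park and Van Roy, and we need nothing else from their Assumption 2.

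**Notations.** Positive constants $C,c$ may change from line to line. They depend only on the constants in Assumption 1, and never on $\mu$, $M$, the rates or $T$.

We identify a sequence $F$ of real scalars, vectors or matrices with $F(z)=\sum_jF_jz^j$ on the unit circle, so products are convolutions. Time series are treated as zero for $t\le0$. An integral with no measure indicated is an average over the circle, and $|\cdot|$ is the Euclidean or Frobenius norm. Besides the supremum norm $\|F\|_\infty$, we use
$$\|F\|^2=\int|F|^2,\qquad \|F\|_*^2=\int|1-z|\,|F|^2,\qquad \|F\|_{\mathcal S}^2=\sum_j(1+j^2)|F_j|^2 .$$
The operator $P$ deletes the coefficients with $j\le0$. A *kernel* is a real square-summable sequence supported on $j\geq0$.

### 2.2 Optimal Solution

Let $k_\mu=\int\kappa_r\,\mu(dr)$, where
$$\kappa_r(z)=\frac{(1-z)^2}{1-rz}=1+(r-2)z+\frac{(1-r)^2z^2}{1-rz}.$$
Solving the recursion for $d_t$ gives
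$$\Delta p_t=g^\top f_{t-1}+(k_\mu x)_t+b_t+\epsilon_t, \tag{1}$$
where $b(z)=-\int z\frac{(1-r)d_0(r)+(1-z)x_0}{1-rz}\,\mu(dr)$ satisfies $\sum_t|b_t|\le C$. The expansion of $\kappa_r$ and the inequality $|1-z|\le2|1-rz|$ give
$$\sum_j(1+j)|(\kappa_r)_j|\le8,\qquad|\kappa_r|\le2|1-z|,\qquad|\kappa_r-\kappa_{r'}|\le4|r-r'|. \tag{2}$$

For a kernel $D$ put $H_D=-\mathrm{Re}(\bar zD)$, and write $H_\mu$ for $H_{k_\mu}$. Since $H_{\kappa_r}=|1-z|^2\,\mathrm{Re}\frac1{1-rz}$, we have $0\le H_\mu\le2B|1-z|$. Hence the operator
$$\mathcal T_\mu y=P\big((a+H_\mu)y\big)$$
on sequences supported on $j\ge1$ is symmetric, with spectrum in $[a,a+4B]$. Define the row-vector sequence
$$h_\mu=\tfrac12\mathcal T_\mu^{-1}\alpha,\qquad\alpha_j=g^\top\Phi^j\Omega^{1/2}\quad(j\ge1).$$
This is the optimal schedule of positions following a factor innovation.

**Lemma 1.** *Let $\mu,\nu\in\mathcal M$, let $\Delta=k_\nu-k_\mu$, and let $D$ be a kernel.*

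*(a) $c\le|h_\mu(z)|\le C$ on the circle, and $\|h_\mu\|_{\mathcal S}\le C$.*

*(b) $h_\nu-h_\mu=-\mathcal T_\nu^{-1}P(H_\Delta h_\mu)$. Consequently $\|h_\nu-h_\mu\|\le C\|\Delta\|$ and $\|h_\nu-h_\mu\|_\infty+\|\Delta\|_\infty\le C\|\Delta\|^{1/2}$.*

*(c) $\big\|\mathcal T_\nu^{-1}P(H_Dh_\mu)+\frac1{2a}D\,h_\mu(1)\big\|\le C\|D\|_*$.*

*(d) If the constant coefficient of $D$ is zero, then $\|P(H_Dh_\mu)\|\ge c\|D\|$.*

The informed policy $\pi^*$ holds the positions
$$x^*=h_\mu\xi+\tfrac12\mathcal T_\mu^{-1}\beta,\qquad \beta_t=g^\top\Phi^tf_0+b_{t+1}+(k_\mu)_0\,x_0\mathbf 1\{t=1\}\quad(t\geq1).$$

### 2.3 Performance Measure: Regret

As in Park and Van Roy, expected regret is $R_T=\mathsf E[J_T^\pi-J_T^{\pi^*}]$.

This quantity values the final position at the market price, which a trader who knows $T$ can manipulate. With purely permanent impact $\lambda>5a$, two large final orders make $R_T$ arbitrarily negative. For lower bounds we therefore use the *closed-out regret* $R_T^\circ$. It is defined in the same way from the cost $J_T^\circ$ of $T+1$ periods with $u_{T+1}=-x_T$. Our upper bounds hold for both notions.

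**Lemma 2.** *In the setting of Park and Van Roy, $\pi^*$ is their optimal feedback policy. For any $\mu\in\mathcal M$ and any policy, let $e_t=(x_t-(h_\mu\xi)_t)\mathbf 1\{1\le t\le T\}$ and $\mathcal E_T=\mathsf E\langle e,\mathcal T_\mu e\rangle$. Then*
$$|R_T^\circ-\mathcal E_T|\le C\big(1+\sqrt{\mathcal E_T}\big),\qquad|R_T-R_T^\circ|\le C\big(1+\max_{t\le T}\mathsf Ex_t^2\big).$$

In particular, no policy improves on the closed-out cost of $\pi^*$ by more than a constant.

## 3 Spectral Certainty Equivalent Policy

The spectral certainty equivalent policy (SCE) assigns to each innovation the schedule that is optimal for the current model, and never revises that schedule. This is a disturbance-response implementation in the spirit of Wang et al. (2016) and Ho and Doyle (2019). The model is updated from a residual form of the empirical transfer function estimate (Ljung, 1999).

> **Algorithm 1 (SCE).** Fix times $0=\tau_0<\tau_1<\cdots$, with epochs $I_i=(\tau_i,\tau_{i+1}]$ of length $n_i$. Set $\nu_0=0$. For $i=0,1,\dots$:
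>
> 1. Let $X_i=h_{\nu_i}\sum_{s\in I_i}\xi_sz^s$. In period $t\in I_i$, hold $x_t=\sum_{l\le i}(X_l)_t$.
> 2. At the end of the epoch, form $Y_i=\sum_{t\in I_i}(\Delta p_t-g^\top f_{t-1})z^t$ and
> $$Z_i=k_{\nu_i}+\frac{(Y_i-k_{\nu_i}X_i)\overline{X_i}}{n_i|h_{\nu_i}|^2}.$$
> 3. Choose $\nu_{i+1}\in\mathcal M$ by one of the rules below.

The position $x_t$ involves only innovations before period $t$. Write $\nu(s)=\nu_i$ for $s\in I_i$, and define the loss
$$\mathcal L(\nu)=\langle h_\nu-h_\mu,\mathcal T_\mu(h_\nu-h_\mu)\rangle .$$
By Lemma 1(b), $\mathcal L(\nu)\le C\|k_\nu-k_\mu\|^2$. The next lemma reduces regret to estimation, with no stability condition on the updates.

**Lemma 3.** *Under SCE, $\sup_t\mathsf Ex_t^2\le C$, and the admissibility condition of Park and Van Roy holds almost surely. For $T\ge2$,*
$$\mathcal E_T\le\sum_{s\le T}\mathsf E\,\mathcal L(\nu(s))+C\log T .$$

Whatever model is in use, $Z_i$ behaves like an observation of $k_\mu$ in white noise of variance $O(1/n_i)$.

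**Lemma 4.** *We have $Z_i=k_\mu+U_i+V_i$, where $\mathsf E\|V_i\|^2\le C/n_i$. For each fixed kernel $D$, conditionally on $\mathcal F_{\tau_i}$, the variable $\langle D,U_i\rangle$ has mean zero and*
$$\mathsf E\langle D,U_i\rangle^2\le\frac1{n_i}\int|D|^2\Big(\frac{\Sigma_\epsilon}{|h_{\nu_i}|^2}+C|k_{\nu_i}-k_\mu|^2\Big). \tag{3}$$
*If $\sum_j|D_j|\le c$, then also $\mathsf E\exp(n_i\langle D,U_i\rangle)\le\exp(Cn_i\|D\|^2)$.*

It remains to measure the size of the set of kernels. Low-dimensional approximation of exponentials also underlies spectral filtering (Hazan et al., 2017). To obtain exact constants we use clustered nodes of the kind introduced by Newman (1964) and refined by Ganelius (1976).

For $L$ above an absolute constant $L_0$, let
$$s_m=\frac L3-\pi\sqrt{\frac{2m}3},\qquad r_m^L=\tanh\frac{s_m}2\qquad(m\geq1).$$
Let $N$ be the last index with $s_m\ge-\log L$. The last index with $s_m\ge0$ is $N'=\lfloor L^2/(6\pi^2)\rfloor$, and $N=N'+O(L\log L)$. Put
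$$S_L=\mathrm{span}\{1,\ z,\ z^2/(1-r^L_mz):m\le N\}.$$

**Lemma 5.** *(a) $\mathrm{dist}(\kappa_r,S_L)\le CLe^{-L/2}$ for all $r\in[0,1]$.*

*(b) $\big\|\sum_{m\le N'}c_m(\kappa_{r_m^L}-\kappa_1)\big\|\ge c\,e^{-L/2}\max_m|c_m|$ for all real $c_m$.*

*(c) Every orthonormal basis $(D_j)$ of $S_L$ satisfies $\sum_j\|D_j\|_*^2\le CL\log L$.*

We can now give the main update rule. Define a prior $\Pi$ on $\mathcal M$ as follows. Choose $J\ge1$ atoms with probability $2^{-J}$, place them independently and uniformly in $[0,1]$, and draw their masses uniformly from $\{w\ge0:\sum_jw_j\le B\}$.

**Rule A.** Take $n_i=2^i$. Draw $\nu_{i+1}$ from the law proportional to $\exp(-\eta n_i\|Z_i-k_\nu\|^2)\,\Pi(d\nu)$. Here $\eta\le1$ is a sufficiently small positive constant, depending only on those in Assumption 1.

**Theorem 1 (Finite-Time Expected Regret Bound).** *Under Rule A, for all $T\ge2$, all $M\geq0$ and all $\mu\in\mathcal M_M$,*
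$$\max\{R_T,R_T^\circ\}\le C\min\{M+1,\ \log^2T\}\,\log T .$$
*For every $\mu\in\mathcal M$, both regrets are at most $C\log^3T$.*

We make no claim about the computational cost of Rule A. When the rates are known, one quadratic program in $M+1$ variables per epoch suffices.

**Rule B.** Take $n_i=2^i$. Let $\nu_{i+1}$ minimize $\|Z_i-k_\nu\|$ over $\nu\in\mathcal M$ supported on $\{1,r_1,\dots,r_M\}$.

**Proposition 1.** *If $\mu$ is supported on this set, Rule B gives $\max\{R_T,R^\circ_T\}\le C(M+1)\log T$ for all $T\geq2$.*

The last rule pools all past epochs to reach the best constant. For $\delta\in(0,1)$, let $\|D\|_\delta^2=\|D\|^2+\delta^{-2}\|D\|_*^2$.

**Rule C.** Take $\tau_1=1$ and $\tau_{i+1}=\lceil(1+\delta)\tau_i\rceil$. At time $n=\tau_i$, set $L=\max\{L_0,(1+\delta)\log n\}$. Let $\tilde k$ be the orthogonal projection of $n^{-1}\sum_{l<i}n_lZ_l$ onto $S_L$, and let $\nu_i$ minimize $\|k_\nu-\tilde k\|_\delta$ over $\mathcal M$.

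**Theorem 2 (Sharp Regret Bound).** *Under Rule C,*
$$\limsup_{T\to\infty}\ \sup_{\mu\in\mathcal M}\frac{\max\{R_T,R_T^\circ\}}{\log^3T}\le\frac{1+C\delta}{72\pi^2\rho}.$$

## 4 Lower Bounds

In this section the $\epsilon_t$ are i.i.d. Gaussian, and $x_0=d_0=0$. Policies may randomize and may know $T$. For a vector $r$ of $M$ distinct rates, let $\mathcal M(r)\subset\mathcal M_M$ be the set of models with those rates. Let
$$\mathfrak R_T(r)=\inf_\pi\sup_{\mu\in\mathcal M(r)}R_T^\circ$$
be the minimax regret of a trader who is told $r$.

**Theorem 3 (Minimax Lower Bounds).** *There are $c>0$ and $T_0$, depending only on the constants in Assumption 1, such that the following hold.*

*(a) For every $M\ge1$ and $r$, we have $\mathfrak R_T(r)\ge cM\log T$ for all sufficiently large $T$.*

*(b) For every $M\ge1$ and $T\ge T_0$, some $r$ of length $M$ has $\mathfrak R_T(r)\ge c\min\{M,\log^2T\}\log T$.*

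*(c) $\liminf_{T\to\infty}\sup_{M,r}\mathfrak R_T(r)/\log^3T\ge1/(72\pi^2\rho)$.*

By Lemma 2, these bounds also apply to $R_T$, up to an additive constant, for policies whose positions have uniformly bounded second moments. Combining Theorems 1–3, and letting $\delta\to0$ in Theorem 2, gives the following.

**Corollary 1.** *Uniformly in $M\ge1$ and $T\ge T_0$,*
$$\inf_\pi\sup_{\mu\in\mathcal M_M}R_T^\circ\asymp\min\{M,\log^2T\}\log T .$$
*Moreover, as $T\to\infty$,*
$$\inf_\pi\sup_{\mu\in\mathcal M}R_T^\circ\sim\frac{\log^3T}{72\pi^2\rho}.$$
*The same asymptotic formula holds with $\bigcup_M\mathcal M_M$ in place of $\mathcal M$.*

Thus $\log^2T$ is not the right order for any fixed $M$, and no bound of order $\log^2T$ can hold uniformly in $M$.

## 5 Conclusion

Each component of price impact costs order $\log T$ to learn, until about $\log^2T$ components are present. Beyond that point, further components do not raise the order of regret. In the worst case, ignorance of the decay rates costs at most a constant factor. With $M$ unrestricted, the leading term depends on risk aversion alone.

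Our results are theoretical and concern SCE; they do not decide whether CTRACE itself has regret $O(\log T)$. Natural next steps are the exact constant for fixed $M$ and the extension to several securities.

## Appendix: Proofs

We use the following standard facts about the Sobolev norm $\|\cdot\|_{\mathcal S}$:
$$\begin{gathered}\|F\|_\infty\le\sum_j|F_j|\le C\|F\|^{1/2}\|F\|_{\mathcal S}^{1/2},\qquad\|F\mathbf 1\{j\ge n\}\|\le\|F\|_{\mathcal S}/n,\\|F(z)-F(1)|\le C\|F\|_{\mathcal S}\,|1-z|^{1/2}.\end{gathered} \tag{4}$$
By the chain rule, boundedness in this norm is preserved by products and exponentials. It is also preserved by reciprocals and logarithms of positive functions bounded away from zero. By (2), $k_\mu$ and $H_\mu$ are bounded in this norm.

**Proof of Lemma 1.** (a) We use Wiener–Hopf factorization. Write $\log(a+H_\mu)=\sum_jc_jz^j$, where $c_j=c_{-j}$ is real, and set $W=\exp(c_0/2+\sum_{j\ge1}c_jz^j)$. Then $W$ and $1/W$ are kernels, both are bounded in $\|\cdot\|_{\mathcal S}$, and $|W|^2=a+H_\mu$.

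Hence $\mathcal T_\mu=\mathbf W^\top\mathbf W$, where $\mathbf W$ is multiplication by $W$. The matrices $W(\Phi)^{\pm1}$, defined by power series, have norm at most $C$ by (4). Since $(\mathbf W^{-\top}\alpha)_j=g^\top\Phi^jW(\Phi)^{-1}\Omega^{1/2}$,
$$h_\mu(z)=\frac z{2W(z)}\,g^\top\Phi\,W(\Phi)^{-1}(I-z\Phi)^{-1}\Omega^{1/2}.$$
Every factor other than $g^\top\Phi\neq0$ is bounded and boundedly invertible on the circle. Every factor is bounded in $\|\cdot\|_{\mathcal S}$. This proves (a).

(b) We have $\mathcal T_\nu(h_\nu-h_\mu)=(\mathcal T_\mu-\mathcal T_\nu)h_\mu=-P(H_\Delta h_\mu)$. The estimates follow from $|H_\Delta|\le|\Delta|$, part (a) and (4).

(c) Let $q=P(H_Dh_\mu)$. By (4), $\|H_D\,(h_\mu-zh_\mu(1))\|\le C\|D\|_*$. Comparing coefficients,
$$P(zH_D)=-\tfrac12D+\tfrac12\big(D_0-D_1z-D_0z^2\big).$$
Also $|D_0|+|D_1|\le C\|(1-z)D\|\le C\|D\|_*$. Thus $\|q+\frac12Dh_\mu(1)\|\le C\|D\|_*$.

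Since $H_\nu\le2B|1-z|$, it follows that $\|H_\nu q\|\le C\|D\|_*$. The identity $a\,\mathcal T_\nu^{-1}q=q-\mathcal T_\nu^{-1}P(H_\nu q)$ completes the proof.

(d) If $D_0=0$, then $\|H_D\|^2\ge\|D\|^2/2$. The function $F=H_D|h_\mu|^2=(H_Dh_\mu)h_\mu^*$ is real, so its coefficients with $j\ge0$ carry at least half of $\|F\|^2$. The conjugate transpose $h_\mu^*$ contains only negative powers of $z$, so these coefficients agree with those of $P(H_Dh_\mu)h_\mu^*$. Therefore $c\|D\|\le\|F\|\le C\|P(H_Dh_\mu)\|$. ∎

**Proof of Lemma 2.** Without noise, (1) shows that the total cost of a square-summable position sequence is $\langle x,\mathcal T_\mu x\rangle-\langle\beta,x\rangle$ plus a constant. Its unique minimizer is $\frac12\mathcal T_\mu^{-1}\beta$.

The completion of squares in Section 2.4 of Park and Van Roy writes the same cost as a constant plus a positive multiple of the summed squared deviations from their stabilizing feedback. That feedback therefore generates the minimizer, from every initial state. Superposing its responses to the initial state and to each innovation gives $x^*$.

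Now restore the noise, and truncate $x$ to $[1,T]$. By (1) and the martingale property,
$$\mathsf EJ_T^\circ(x)=\mathsf E\big[\langle x,\mathcal T_\mu x\rangle-\langle x,\beta+\alpha\xi\rangle\big]+\text{const}.$$
Let $y=h_\mu\xi$, and let $y'$ be its truncation to $[1,T]$. The definition of $h_\mu$ gives $\mathsf E[2(\mathcal T_\mu y)_t\mid\mathcal F_{t-1}]=(\alpha\xi)_t$. Since $e_t$ is $\mathcal F_{t-1}$-measurable, expanding the square yields
$$\mathsf EJ_T^\circ(x)=\mathsf EJ_T^\circ(y')+\mathcal E_T-\mathsf E\big\langle e,\ \beta+2\mathcal T_\mu(y-y')\big\rangle .$$
We have $\|\beta\|\le C$, $\mathsf Ey_t^2\le C$ and $\sum_{t\le T<s}|(H_\mu)_{s-t}|\le C$. So the last term is at most $C\sqrt{\mathcal E_T}$ in absolute value. Apply this to $\pi$ and to $\pi^*$, for which $\mathcal E_T\le C$, and subtract.

Finally, $J_T^\circ-J_T=-x_T\Delta p_{T+1}$. The second inequality follows from (1), (2) and Cauchy–Schwarz. ∎

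**Proof of Lemma 3.** The model $\nu(s)$ is $\mathcal F_{s-1}$-measurable, and $|(h_{\nu(s)})_j|\le C/j$. Hence the variables $x_t=\sum_{s<t}(h_{\nu(s)})_{t-s}\xi_s$ are uniformly sub-Gaussian. This bounds their second moments, and Borel–Cantelli gives $x_t^2=O(\log t)$ almost surely. The same holds for $|f_t|^2$, and $|d_t(r)|\le C+2\max_{s\le t}|x_s|$. So the squared norm of the state is $o(t)$, which is the admissibility condition.

Put $y_s=(h_{\nu(s)}-h_\mu)\mathbf 1\{j\le T-s\}$, so that $e=\sum_{s<T}z^sy_s\xi_s$. Cross terms vanish in expectation, so $\mathcal E_T=\sum_s\mathsf E\langle y_s,\mathcal T_\mu y_s\rangle$. By (4), removing the truncation changes the $s$th term by at most $C/(T-s+1)$. ∎

The next lemma is a Hanson–Wright inequality for martingale differences. Its Gaussian linearization step is that of Hsu et al. (2012).

**Lemma 6.** *Let $w_t=(\xi_t,\epsilon_t)$, and let $Q=\sum_{s,t}w_s^\top A_{st}w_t$, where $s,t$ range over a finite interval and $A$ is known at its start. Conditionally on the past, $\mathrm{Var}\,Q\le C|A|^2$. If all row and column sums of $(|A_{st}|)$ are at most $c$, then $\mathsf Ee^{Q-\mathsf EQ}\le e^{C|A|^2}$.*

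*Proof.* Write $Q-\mathsf EQ=Q_1+Q_2$. Here $Q_1$ collects the centered diagonal terms, and $Q_2=\sum_sw_s^\top(Gw)_s$ with $G_{st}=(A_{st}+A_{ts}^\top)\mathbf 1\{t<s\}$. Both are sums of martingale differences, which gives the variance bound.

The increments of $Q_1$ are conditionally sub-exponential with scale $C|A_{ss}|$, so $\mathsf Ee^{2Q_1}\le e^{C|A|^2}$. For a suitable constant $C_1$, iterated conditioning gives $\mathsf Ee^{4Q_2-C_1|Gw|^2}\le1$. By Cauchy–Schwarz, $(\mathsf Ee^{2Q_2})^2\le\mathsf Ee^{C_1|Gw|^2}$.

With an independent standard Gaussian vector $\zeta$,
$$\mathsf Ee^{C_1|Gw|^2}=\mathsf Ee^{\sqrt{2C_1}\,\zeta^\top Gw}\le\mathsf Ee^{C|G^\top\zeta|^2}\le e^{2C|G|^2}.$$
The last step holds because Schur's test makes the operator norm of $G$ small. One more application of Cauchy–Schwarz combines $Q_1$ and $Q_2$. ∎

**Proof of Lemma 4.** Drop the index $i$, and let $h=h_{\nu_i}$ and $\Delta=k_{\nu_i}-k_\mu$. By (1),
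$$Y=k_\mu X+\tilde\epsilon+\tilde b-\tilde y .$$
Here $\tilde\epsilon$ and $\tilde b$ are the restrictions to the epoch of $\epsilon$ and of $b+\sum_{l<i}k_\mu X_l$, and $\tilde y$ is the part of $k_\mu X$ after the epoch. Thus $Z=k_\mu+U+V$ with
$$U=\Delta\Big(1-\frac{|X|^2}{n|h|^2}\Big)+\frac{\tilde\epsilon\,\overline X}{n|h|^2},\qquad V=\frac{(\tilde b-\tilde y)\overline X}{n|h|^2}.$$

*The term $V$.* All products $k_\mu h_\nu$ are bounded in $\|\cdot\|_{\mathcal S}$. Orthogonality and (4) therefore give $\mathsf E\|\tilde b\|^2+\mathsf E\|\tilde y\|^2\le C+C\sum_{j\ge1}j^{-2}\le C$.

Condition on $\mathcal F_{\tau_i}$ and fix $z$. Then $\tilde b(z)$ is known, and $\mathsf E|X(z)|^2=n|h(z)|^2$. Both $X(z)$ and $\tilde y(z)$ are linear forms in the innovations, so their $L^4$ norms are at most $C$ times their $L^2$ norms. Hence $\mathsf E|(\tilde b-\tilde y)X|^2\le Cn(|\tilde b|^2+\mathsf E|\tilde y|^2)$. Averaging over the circle gives $\mathsf E\|V\|^2\le C/n$.

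*The term $U$.* Keep the conditioning on $\mathcal F_{\tau_i}$. The variable $n\langle D,U\rangle$ is a sum of two terms.

The first is a centered Toeplitz quadratic form in $\xi$, with symbol $-\overline D\Delta\,h^*h/|h|^2$. By Lemma 6, its variance is at most $Cn\|D\Delta\|^2$.

The second is $\langle DX/|h|^2,\tilde\epsilon\rangle$. Given the whole factor path, it has mean zero and variance at most $\Sigma_\epsilon\|DX/|h|^2\|^2$. It is therefore uncorrelated with the first, and (3) follows.

Together, the two terms are a centered block Toeplitz form in $(\xi_t,\epsilon_t)$. By (4) and Lemma 1(a), its row and column sums are at most $C\sum_j|D_j|$. Its squared Frobenius norm is at most $Cn\|D\|^2$. Lemma 6 gives the exponential bound. ∎

**Proof of Lemma 5.** We use two classical formulas (see Walsh, 1969). Let $r_m\in(-1,1)$ be finitely many distinct points, and let $\mathcal V=\mathrm{span}\{1/(1-r_mz)\}$. For $r\in(-1,1)$ and any orthonormal basis $(E_j)$ of $\mathcal V$,
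$$\mathrm{dist}\Big(\frac1{1-rz},\mathcal V\Big)=\frac1{\sqrt{1-r^2}}\prod_m\Big|\frac{r-r_m}{1-rr_m}\Big|,\qquad\sum_j|E_j(z)|^2=\sum_m\frac{1-r_m^2}{|1-r_mz|^2}.$$

Let $\varphi(s)=-\log\tanh(|s|/2)$, which is positive and has integral $\pi^2/2$ over $\mathbb R$. Take $r=\tanh(s/2)$ with $s\ge0$. By the first formula, the distance from $\kappa_r$ to the span of $1$, $z$ and any subset of the other generators of $S_L$ is
$$\asymp\exp\Big(-\frac{3s}2-\sum_m\varphi(s-s_m)\Big), \tag{5}$$
where the sum runs over that subset.

Extend $s_m$ to real $m\ge0$. Then $|dm/ds_m|=(L-3s_m)/\pi^2$. The function $(L-3s)_+$ is Lipschitz and $\varphi$ has a finite first moment, so
$$\Psi(s):=\int_0^\infty\varphi(s-s_m)\,dm=\tfrac12(L-3s)_++O(1). \tag{6}$$

(a) We have $\kappa_1\in S_L$, and for $s\ge L/3$ the claim is immediate from (5). Otherwise $s=s_{m^*}$ for a real $m^*\in[0,N'+1)$. The integrand in (6) increases up to $m^*$ and decreases afterwards. So $\sum_{m\le N}\varphi(s-s_m)$ is at least $\Psi(s)$ minus the integrals over $[\lfloor m^*\rfloor,\lfloor m^*\rfloor+1]$ and $[N+1,\infty)$.

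On the first interval $|s-s_m|\ge c|m-m^*|/L$. Since $\varphi(y)\le C+\log^+(1/|y|)$, that integral is at most $\log L+C$. The second is at most $C\int_{\log L}^\infty e^{-y}(L+3y)\,dy\le C$. Now (5) and (6) give (a).

(b) For an integer $m\le N'$, the same monotonicity gives $\sum_{m'\ne m}\varphi(s_m-s_{m'})\le\Psi(s_m)$. By (5) and (6), $\kappa_{r_m^L}$ is at distance at least $ce^{-L/2}$ from the span of $1$, $z$ and the other generators. That span contains $\kappa_1$ and the other $\kappa_{r^L_{m'}}$, which proves (b).

(c) The Poisson kernel at $r$ integrates $|1-z|^2$ to $2(1-r)$. The second formula and Cauchy–Schwarz give
$$\sum_j\|D_j\|_*^2\le4+\sum_{m\le N}\sqrt{2(1-r_m^L)}\le4+2\sum_{m\le N}\min\{1,e^{-s_m/2}\}.$$
Each unit interval contains $O(L)$ of these $s_m$, and all are at least $-\log L$. ∎

**Proof of Theorem 1.** We use a localized PAC-Bayes argument (Zhang, 2006; Catoni, 2007), arranged so that it telescopes across epochs. Put
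$$D_\nu=k_\nu-k_\mu,\qquad\ell(\nu)=\|D_\nu\|^2,\qquad\Gamma(s)=-\log\int e^{-s\ell}\,d\Pi .$$
The function $\Gamma$ is nonnegative and nondecreasing.

Fix $i$ and let $s=\eta n_i$. The law of $\nu_{i+1}$ is proportional to $e^{-sQ_\nu}\Pi(d\nu)$, where $Q_\nu=\ell(\nu)-2\langle D_\nu,U_i+V_i\rangle$. Jensen's inequality gives
$$\frac s4\,\mathsf E\ell(\nu_{i+1})\le\mathsf E\log\int e^{s\ell/4-sQ_\nu}\,d\Pi-\mathsf E\log\int e^{-sQ_\nu}\,d\Pi. \tag{7}$$
We use $2|\langle D_\nu,V_i\rangle|\le\ell/4+4\|V_i\|^2$ in both terms.

For small $\eta$, Lemma 4 applies to $2\eta D_\nu$ and gives $\mathsf Ee^{2s\langle D_\nu,U_i\rangle}\le e^{s\ell/4}$. By concavity of the logarithm, the first term of (7) is at most $C-\Gamma(s/4)$.

Also $\mathsf EQ_\nu\le2\ell+C/n_i$. The map $Q\mapsto\log\int e^{-sQ}d\Pi$ is convex, so the second term of (7), with its sign, is at most $\Gamma(2s)+C$. Hence
$$n_{i+1}\,\mathsf E\ell(\nu_{i+1})\le\frac8\eta\Big(\Gamma(\eta2^{i+1})-\Gamma(\eta2^{i-2})+C\Big).$$
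An epoch that begins by period $T$ has length at most $T$. Summing over these epochs leaves at most three positive $\Gamma$ terms. Lemmas 2 and 3 then give
$$\max\{R_T,R_T^\circ\}\le C\big(\Gamma(T)+\log T\big). \tag{8}$$

To bound $\Gamma(T)$, let $\mu'\in\mathcal M$ have $J$ atoms, some possibly of mass zero, with mass vector $w'$. Let $\varepsilon=T^{-1/2}$. With $\Pi$-probability at least $2^{-J}\varepsilon^{2J}$, the following all hold:

- $\nu$ has $J$ atoms;
- each is within $\varepsilon$ of the corresponding atom of $\mu'$;
- its mass vector lies in $(1-\varepsilon)w'+\varepsilon\{w\ge0:\sum_j w_j\le B\}$.

On this event, (2) gives $\|k_\nu-k_{\mu'}\|\le12B\varepsilon$. Thus
$$\Gamma(T)\le J\log(2T)+2T\|k_{\mu'}-k_\mu\|^2+C. \tag{9}$$
For $\mu\in\mathcal M_M$, take $\mu'=\mu$ and $J=M+1$.

For general $\mu$, take $L=\max\{L_0,2\log T\}$. By Carathéodory's theorem, some $\mu'$ with $J\le N+3\le C\log^2T$ atoms has the same mass as $\mu$, and its kernel has the same projection onto $S_L$. Lemma 5(a) gives $\|k_{\mu'}-k_\mu\|^2\le C/T$. Substituting either choice into (9) and (8) proves the theorem. ∎

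**Proof of Proposition 1.** The feasible kernels form a polytope that contains $k_\mu$ and lies in a subspace of dimension at most $M+1$. Projection onto the polytope factors through that subspace and is nonexpansive. Summing (3) over an orthonormal basis gives $\mathsf E\|k_{\nu_{i+1}}-k_\mu\|^2\le C(M+1)/n_i$. Now apply Lemmas 2 and 3. ∎

**Proof of Theorem 2.** Fix $\delta$. All $o(1)$ terms below are uniform in $\mu$. Let $n=\tau_i$ and $\Delta_i=k_{\nu_i}-k_\mu$. Let $P_L$ be the orthogonal projection onto $S_L$, and put $\hat U=n^{-1}\sum_{l<i}n_lU_l$, with $\hat V$ defined likewise.

The set $\{k_\nu:\nu\in\mathcal M\}$ is convex and compact, so
$$\|\Delta_i\|_\delta\le\|P_L\hat U\|_\delta+\|P_L\hat V\|_\delta+\|P_Lk_\mu-k_\mu\|_\delta .$$
The last two terms have mean square $O_\delta(1/n)$. This follows from Lemma 4, the bound $\sum_{l<i}\sqrt{n_l}=O_\delta(\sqrt n)$, and Lemma 5(a).

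Choose an orthonormal basis $(D_j)$ of $S_L$ that is also orthogonal for $\|\cdot\|_*$. Then
$$\mathsf E\|P_L\hat U\|_\delta^2=\sum_j\big(1+\delta^{-2}\|D_j\|_*^2\big)v_j,\qquad v_j=\mathsf E\langle D_j,\hat U\rangle^2 .$$
The $U_l$ are martingale differences, so (3) gives
$$nv_j\le\sum_{l<i}\frac{n_l}n\,\mathsf E\int|D_j|^2\Big(\frac{\Sigma_\epsilon}{|h_{\nu_l}|^2}+C|\Delta_l|^2\Big). \tag{10}$$

First, (10) shows that $nv_j\le C$. Hence $\mathsf E\|\Delta_i\|^2=O_\delta(L^2/n)\to0$. By Lemma 1(b), $\mathsf E\|h_{\nu_l}-h_\mu\|_\infty$ and $\mathsf E\|\Delta_l\|_\infty^2$ tend to zero.

Inserting this into (10), and using (4) to compare $h_\mu(z)$ with $h_\mu(1)$, gives
$$nv_j\le\frac{\Sigma_\epsilon}{|h_\mu(1)|^2}+C\|D_j\|_*+o(1).$$
By Lemma 5(c) and Cauchy–Schwarz, $\sum_j(\|D_j\|_*+\|D_j\|_*^2)=o(N)$. Therefore
$$\mathsf E\|\Delta_i\|_\delta^2\le(1+o(1))\frac{\Sigma_\epsilon N}{n|h_\mu(1)|^2}.$$

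Lemma 1(b), Lemma 1(c) and $H_\mu\le2B|1-z|$ give
$$\mathcal L(\nu_i)\le\Big(\frac{|h_\mu(1)|}{2\sqrt a}\|\Delta_i\|+C\|\Delta_i\|_*\Big)^2\le\Big(\frac{|h_\mu(1)|^2}{4a}+C\delta^2\Big)\|\Delta_i\|_\delta^2 .$$
Since $\Sigma_\epsilon/a=1/\rho$ and $N\sim(1+\delta)^2\log^2n/(6\pi^2)$,
$$\mathsf E\,\mathcal L(\nu_i)\le(1+C\delta+o(1))\frac{\log^2n}{24\pi^2\rho\,n}.$$
Every $s\in I_i$ satisfies $n<s\le(1+\delta)n+1$, and $\sum_{s\le T}s^{-1}\log^2s\sim\frac13\log^3T$. Lemmas 2 and 3 complete the proof. ∎

**Proof of Theorem 3.** We use the van Trees method (Gill and Levit, 1995), which Ziemann and Sandberg (2022) apply to adaptive control.

Fix a small $\delta>0$ and distinct rates $r_1,\dots,r_M$ with $M\le\log^4T$. Draw the $\gamma_m$ independently from the density $(2/w)\sin^2(\pi\gamma/w)$ on $[0,w]$, where $w=\delta B/M$. Set $\lambda=B-\sum_m\gamma_m$. Expectations now include this prior.

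Let $\hat h$ be the schedule for $\gamma=0$. By Lemma 1(b), $\|h_\mu-\hat h\|_\infty\le C\sqrt\delta$ on the support of the prior.

A direction $(c_m)$ in $\gamma$ corresponds to the kernel $D=\sum_mc_m(\kappa_{r_m}-\kappa_1)$, whose constant coefficient is zero. The derivative of the schedule in this direction is
$$\partial_Dh_\mu=-\mathcal T_\mu^{-1}P(H_Dh_\mu).$$

By Lemma 2, the prior average of $R_T^\circ$ is at least $(1-\delta)a\,\mathsf E\|e\|^2-O_\delta(1)$. It therefore suffices to bound $\mathsf E\|e\|^2$ from below, and we may assume $\mathsf E\|e\|^2\le\log^4T$.

*Step 1: one window.* Let $T^\delta\le n<n'=\lceil(1+\delta)n\rceil\le T$, and write $\mathcal W=(n,n']$. Let $\mathcal D$ be a $p$-dimensional space of directions on which
$$\sum_m|c_m|\le\Lambda\|D\|,\qquad\Lambda^2\le n^{1-\delta}.$$
Suppose a linear map $D\mapsto q_D=Pq_D$ into row-vector sequences satisfies
$$\|q_D\|\le1,\qquad\|q_D\|_{\mathcal S}\le C\Lambda,\qquad\langle q_D,\partial_Dh_\mu\rangle\ge A_1,\qquad\|Dh_\mu\|\le A_2 \tag{11}$$
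for every unit $D\in\mathcal D$ and every $\mu$ in the support. Here $A_1,A_2>0$ do not depend on $T$. We claim that
$$\mathsf E\sum_{t\in\mathcal W}e_t^2\ge\frac{1-o(1)}{1+\delta}\cdot\frac{n'-n}{n'}\cdot\frac{\Sigma_\epsilon A_1^2}{A_2^2}\,p, \tag{12}$$
where $o(1)\to0$ as $T\to\infty$, uniformly over windows, rates and policies.

Take an orthonormal basis $D_1,\dots,D_p$ of $\mathcal D$. Condition on the factor path and the trader's randomization. The logarithmic derivative, in direction $D_j$, of the joint density of $\gamma$ and the first $n'$ price changes is
$$\sigma_j=\Sigma_\epsilon^{-1}\sum_{t\le n'}\epsilon_t(D_jx)_t+\text{(prior score)}.$$
The two terms are uncorrelated. Each coordinate of the prior has Fisher information $4\pi^2/w^2$. Write $x=h_\mu\xi+e$ and use $\|D_j\|_\infty\le8\Lambda$ to obtain
$$\mathsf E\sigma_j^2\le\Sigma_\epsilon^{-1}\big(\sqrt{n'}A_2+8\Lambda\log^2T\big)^2+\frac{4\pi^2\Lambda^2}{w^2}=(1+o(1))\frac{n'A_2^2}{\Sigma_\epsilon}. \tag{13}$$
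This accounts for any deliberate exploration by the policy.

Let $v_{j,t}=(q_{D_j}\xi)_t$ and $G_{jl}=\sum_{t\in\mathcal W}v_{j,t}v_{l,t}$. By (11), $\mathsf EG\preceq(n'-n)I$. The map from $\xi$ to $(v_{j,t})_{t\in\mathcal W}$ has operator norm at most $C\Lambda$ and squared Frobenius norm at most $n'-n$. Lemma 6 therefore gives $\mathrm{Var}\,G_{jl}\le C\Lambda^2n$.

By Chebyshev's inequality, the event $\mathcal G=\{G\preceq(1+\delta)(n'-n)I\}$ fails with probability $O_\delta(p^2\Lambda^2/n)=o(1)$.

The variables $\mathbf 1_{\mathcal G}v_{j,t}$ are bounded functions of the factor path. The position $x_t$ is a function of the observations and the randomization, and the prior vanishes on its boundary. Integration by parts in $\gamma$ therefore gives
$$\mathsf E\big[\mathbf 1_{\mathcal G}v_{j,t}\,e_t\,\sigma_j\big]=\mathsf E\big[\mathbf 1_{\mathcal G}v_{j,t}\,((\partial_{D_j}h_\mu)\xi)_t\big]\ge A_1-\frac{C\Lambda}n-C\Pr(\mathcal G^c)^{1/2}.$$
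For the inequality, the expectation without the indicator equals the prior average of $\langle q_{D_j},\partial_{D_j}h_\mu\rangle$ truncated to lags below $t$. The truncation error is bounded by (4). Both factors have bounded fourth moments, which controls the effect of the indicator.

Sum over $j$ and $t\in\mathcal W$. On $\mathcal G$, the vector $(\sum_tv_{j,t}e_t)_j$ has squared norm at most $(1+\delta)(n'-n)\sum_{t\in\mathcal W}e_t^2$. Cauchy–Schwarz gives
$$\big((A_1-o(1))\,p\,(n'-n)\big)^2\le(1+\delta)(n'-n)\,\Big(\sum_j\mathsf E\sigma_j^2\Big)\,\mathsf E\sum_{t\in\mathcal W}e_t^2 .$$
Together with (13), this proves (12).

*Step 2: parts (a) and (b).* Let $\mathcal D$ consist of all directions, and take $q_D=-P(H_D\hat h)/\|\hat h\|_\infty$. By Lemma 1(d) and the spectral bounds on $\mathcal T_\mu$,
$$\langle q_D,\partial_Dh_\mu\rangle\ge(c-C\sqrt\delta)\|D\|^2 .$$
Fix $\delta\le1/2$ so small that the right side is at least $c\|D\|^2/2$. Then (11) holds with $A_1=c/2$ and $A_2=C$, the Sobolev bound coming from (2).

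The interval $[\sqrt T,T]$ contains order $\log T$ disjoint windows. So $\mathsf E\|e\|^2\ge cp\log T$ for large $T$, provided that $\Lambda^2\le T^{1/4}$.

For fixed distinct rates, the kernels $\kappa_{r_m}-\kappa_1$ are linearly independent. Then $\Lambda$ is a constant and $p=M$, which proves (a).

For (b), set $L=\frac18\log T$ and use $p=\min\{M,N'\}$ of the rates $r_1^L,\dots,r^L_{N'}$. Give any remaining components zero mass. Lemma 5(b) permits $\Lambda=CN'e^{L/2}$, so $\Lambda^2\le T^{1/4}$ for $T\ge T_0$.

*Step 3: part (c).* Cover $[T^\delta,T]$ by consecutive windows, omitting a last incomplete one. To the window starting at $n$, attach $L=(1-2\delta)\log n$ and the rates $r_1^L,\dots,r_{N'}^L$. Put the prior on the union of these sets of rates, which has $O_\delta(\log^3T)$ elements.

For a given window, the directions using only its own rates form an $N'$-dimensional subspace of $S_L$. On it, Lemma 5(b) permits $\Lambda=CN'e^{L/2}$, so $\Lambda^2\le n^{1-\delta}$ for large $T$.

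By Lemma 5(c), the quadratic form $\|\cdot\|_*^2$ has trace $o(L^2)$ on this subspace. Discarding its eigenvalues above $\delta^2$ leaves a space $\mathcal D$ of dimension $p=(1-o(1))N'$, on which $\|D\|_*\le\delta\|D\|$.

Take $q_D=D\,\hat h(1)/|\hat h(1)|$. Lemma 1(c) and (4) show that (11) holds with
$$A_1=\frac{|\hat h(1)|}{2a}-C\sqrt\delta,\qquad A_2=|\hat h(1)|+C\sqrt\delta .$$
Since $a\Sigma_\epsilon/(4a^2)=1/(4\rho)$, inequality (12) gives, for large $T$,
$$a\,\mathsf E\sum_{t\in\mathcal W}e_t^2\ge\frac{1-C\sqrt\delta}{24\pi^2\rho}\int_n^{n'}\frac{\log^2t}t\,dt .$$
Summing over the windows yields $a\,\mathsf E\|e\|^2\ge(1-C\sqrt\delta)\log^3T/(72\pi^2\rho)$. Letting $T\to\infty$ and then $\delta\to0$ proves (c). ∎
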